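# The Exact Price of Blind Model Averaging – Any Regularization, Any Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind model averaging, each user trains locally and sends one message, and a secure summation releases the noisy mean of the models. Kirschte, Meiser, Ardalan, and Mohammadi proved that, for a sufficiently large L2-regularization $\Lambda$, the mean of hinge-loss SVMs converges to the central SVM. Their theorem gives no guarantee for other $\Lambda$, and they left softmax regression open.

We make two contributions. First, we determine the minimax error of blind averaging over all local learners, exactly and for every $\Lambda$. For inputs of norm at most $c$, the optimal worst-case distance to the central SVM is $(1/\sqrt\Lambda-1/c)_+$. We also give the exact value at every level of Gaussian privacy noise, and a closed-form learner that attains it. Second, we prove that $K$-class softmax regression obeys the same law as $K\to\infty$, with the threshold moved from $\Lambda=c^2$ to $\Lambda=c^2/\ln K$.

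## I. Introduction

Consider $w$ users who want to learn a joint model under differential privacy (DP) while sending one message each. In blind model averaging (BlindAvg) [1], user $i$ minimizes a regularized loss on a local dataset $D^{(i)}$, and only the noisy average of the models is released. The noise has the same order as in central training. The difficulty is the bias: when the local datasets differ, the average can be far from the model trained on their union.

The main theorem of Kirschte et al. [1] covers hinge-loss SVMs and arbitrary partitions into equal parts. It states that there exists a $\Lambda$ for which the noiseless average has central objective gap $O(1/M)$ after $M$ local iterations. The proof increases $\Lambda$ until every point lies inside the margin.

**Our Work.** We replace this existence statement by an optimal guarantee for every $\Lambda$. Section II-A treats SVMs, and Section II-B treats softmax regression (SoftmaxReg). All proofs are in the appendix.

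## II. Problem Statements & Contributions

### A. How Close Can a Blind Average Come to the Central SVM?

User $i$ holds $n_i$ of the $N$ records in the pooled dataset $D$ and has weight $p_i=n_i/N$. A record is $(x,y)\in\mathbb R^d\times\{\pm1\}$ with $\|x\|\le c$, and we write $z=yx$. We normalize $c=1$. For general $c$, replace $\Lambda$ by $\Lambda/c^2$ and divide all distances by $c$.

Let $\mathbb E_D$ and $\mathbb E_i$ denote averages over $D$ and $D^{(i)}$. The central SVM $f^*$ minimizes
$$\mathcal J(f)=\mathbb E_D\,(1-\langle f,z\rangle)_++\tfrac\Lambda2\|f\|^2 .$$
The local SVM $f_i$ minimizes the same objective on $D^{(i)}$, and noiseless BlindAvg returns $\bar f=\sum_ip_if_i$. Throughout, $R=\Lambda^{-1/2}$.

**Definition 1 (Blind averaging scheme).** A scheme with noise multiplier $\sigma\ge0$ releases
$$\hat f=\sum_i p_i\,T_i(D^{(i)},\omega)+\mathcal N(0,C).$$
The $T_i$ are arbitrary measurable learners with bounded second moments, and $\omega$ is a shared random seed. The noise is independent of $\omega$ and has a fixed covariance $C$. Whenever replacing one record changes the sum by $\Delta$, for any seed, we require $\sigma|\langle u,\Delta\rangle|\le\sqrt{u^\top Cu}$ for all $u$.

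This includes the output perturbation of [1], which is isotropic and calibrated to the sensitivity. For $\sigma=0$ the requirement is void.

**Problem Statement 1.** What is the smallest worst-case error of a blind averaging scheme at a given $\Lambda$ and $\sigma$, and which local learner attains it?

**Our Contribution 1.** Call $(d,n_1,\dots,n_w)$ *admissible* if $d\ge3$ and no user holds more than half of the data. Let MeanAvg$_\lambda$ be the scheme with $T_i=\lambda\,\mathbb E_i z$ and $C=(2\sigma\lambda/N)^2I$.

**(C1.1)** *What is the exact privacy-utility tradeoff?*

**Theorem 2.** Let $\Lambda>0$ and $\nu=4\sigma^2d/N^2$. In every admissible configuration,
$$
\inf_{\text{schemes}}\ \sup_{\text{data}}\ \mathbb E\|\hat f-f^*\|^2=
\begin{cases}
\Big(\dfrac1{\sqrt\Lambda}-1\Big)^2+\dfrac\nu\Lambda&\text{if }\Lambda+\nu\le\sqrt\Lambda,\\[2mm]
\dfrac{\nu}{\Lambda(\Lambda+\nu)}&\text{if }\Lambda+\nu\ge\sqrt\Lambda\text{ and }\Lambda\le1,\\[2mm]
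\dfrac{\nu}{\Lambda^2(1+\nu)}&\text{if }\Lambda\ge1.
\end{cases}
$$
MeanAvg$_\lambda$ attains this value for $1/\lambda=\max\{\sqrt\Lambda,\ \Lambda+\nu,\ \Lambda(1+\nu)\}$. Its upper bound holds for all $d$ and all local data sizes.

Without noise, the optimal distance is therefore $(R-1)_+$. For $\Lambda\ge1$, the noiseless learner is the local SVM itself, computed by one gradient step. This recovers the conclusion of [1] with an explicit $\Lambda$, unequal data sizes, and no $O(1/M)$ term. For $\Lambda<1$, no choice of local learners converges on all data.

**(C1.2)** *What happens to the objective gap, the measure used in [1]?* For $\Lambda<1$, MeanAvg$_1$ has gap at most $1-\sqrt{\Lambda(2-\Lambda)}\le(1-\Lambda)^2$. This is optimal within a factor of $4$, and asymptotically optimal at both ends of the range. The worst-case gap of BlindAvg is $\Theta(R-1)$, which is linear in $1-\Lambda$ near the threshold and unbounded as $\Lambda\to0$ (Theorem 6).

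**(C1.3)** *When is local training worthwhile?* On partitions of heterogeneity at most $\zeta$, BlindAvg has error at most $\zeta/(2\Lambda)$ for every $\Lambda$. This is its exact worst case when $\zeta\le2\sqrt\Lambda(1-\Lambda)$, and no scheme gains more than a factor of $2$ (Theorem 7).

### B. Does Blind Averaging Converge for SoftmaxReg?

For labels $y\in\{1,\dots,K\}$, the central model $F^*\in\mathbb R^{K\times d}$ minimizes
$$\mathbb E_D\Big[\ln\sum_k e^{(Fx)_k}-(Fx)_y\Big]+\tfrac\Lambda2\|F\|^2,$$
where matrices carry the Frobenius norm. Here MeanAvg$_\lambda$ uses $T_i=\lambda\,\mathbb E_i[(e_y-\mathbf 1/K)x^\top]$.

**Problem Statement 2.** Convergence for SoftmaxReg is observed experimentally in [1], and its analysis is posed as future work. For which $\Lambda$ and $K$ does it hold?

**Our Contribution 2.** Fix an admissible configuration. Let $E_K(\Lambda)$ be the minimax root-mean-square distance to $F^*$ over schemes with $\sigma=0$.

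**Theorem 3.**

(a) For all $K\ge2$ and $\Lambda>0$,
$$0<E_K(\Lambda)\le\frac{e^{1/\Lambda}-1}{K\Lambda}.$$

(b) For $K\ge16$ and all $\Lambda>0$, with $L=\ln K$ and $\rho=\sqrt{L/\Lambda}$,
$$\big|E_K(\Lambda)-(\rho-L)_+\big|\le\frac{2\ln L+3}{L}\,\rho .$$

(c) For fixed $K$ and $\Lambda\to\infty$,
$$E_K(\Lambda)=\frac{\sqrt{1-1/K}}{4K\Lambda^2}+O(\Lambda^{-3}).$$

MeanAvg$_\lambda$ achieves each upper bound, for a suitable $\lambda$, on every partition. BlindAvg achieves twice each upper bound.

**(C2.1)** *Is there a $\Lambda$ with exact convergence?* There is none, by (a). Part (c) gives the optimal residual error, including its constant.

**(C2.2)** *Is there still a threshold?* Yes, as the number of classes grows. Put $\Lambda=\theta/\ln K$ with $\theta$ fixed. For $\theta>1$, the error of BlindAvg is at most $(2/\theta)K^{1/\theta-1}\ln K$, which tends to $0$. For $\theta<1$, the best possible error is $(\theta^{-1/2}-1+o(1))\ln K$, which diverges.

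## III. Preliminaries

### A. Dual SVM Representation

By the subgradient optimality condition, $f$ is the SVM of $D$ if and only if there are coefficients $\beta\in[0,1]$, one per record, such that
$$\Lambda f=\mathbb E_D[\beta z],\qquad \beta=1\text{ if }\langle f,z\rangle<1,\qquad\beta=0\text{ if }\langle f,z\rangle>1.\tag{1}$$
Taking the inner product with $f$ gives
$$\Lambda\|f\|^2=\mathbb E_D[\beta\langle f,z\rangle]\le\mathbb E_D\beta\le1.\tag{2}$$

### B. Single-record Models

Fix a unit vector $e$ and $s\in[0,1]$. Consider the dataset with the single record $(se,1)$.

For a convex margin loss $\ell(\langle f,z\rangle)$, the optimal model is $r(s)e$, where $r(s)$ minimizes $j_s(r)=\ell(rs)+\Lambda r^2/2$. The hinge loss has $r(s)=\min\{s/\Lambda,1/s\}$.

For SoftmaxReg, let $\kappa=\sqrt{1-1/K}$ and $b=(e_1-\mathbf 1/K)/\kappa$, a unit vector. By symmetry and uniqueness, the optimal model is $r(s)\,be^\top$, where $r=r(s)$ solves
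$$\Lambda r=\frac s\kappa\cdot\frac{K-1}{K-1+e^{rs/\kappa}}.\tag{3}$$

## IV. Related Work

The closest work is [1], which builds on the output perturbation protocol of Jayaraman et al. [2]. The reduction of a strongly regularized SVM to a scaled mean of the $z$'s is known from work on regularization paths [3] and the unhinged loss [4]. We claim neither that fact nor the mean classifier as new. Our contribution is the exact error at every $\Lambda$ and the optimality among all local learners. Table I summarizes the range that [1] does not cover.

*Table I: Worst-case guarantees for SVMs with $\Lambda<1$. Distance and gap are measured without noise.*

| Scheme | Distance to $f^*$ | Objective gap |
|---|---|---|
| BlindAvg, analysis of [1] | no bound | no bound |
| BlindAvg, Theorems 6 and 7 | between $R-1/R$ and $2(R-1)$ | $\Theta(R-1)$ |
| MeanAvg$_\lambda$ | $R-1$ for $\lambda=R$ | $1-\sqrt{\Lambda(2-\Lambda)}$ for $\lambda=1$ |
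| Every scheme | at least $R-1$ | at least $\frac14\big(1-\sqrt{\Lambda(2-\Lambda)}\big)$ |

**One-shot Averaging.** Zhang, Duchi, and Wainwright [5] and Rosenblatt and Nadler [6] analyze averaging for smooth losses and IID users. Shamir, Srebro, and Zhang [7] show that the bias of local minimizers can cancel the benefit of averaging. For heterogeneous users, Woodworth, Patel, and Srebro [8] show that local SGD steps need not improve on minibatch SGD. Theorem 2 is an exact one-round statement of this kind, over all local learners. Our heterogeneity measure is a first-moment version of the gradient dissimilarity at the optimum used in that literature.

**Other Non-interactive Protocols.** Zheng, Mou, and Wang [9] and Wang et al. [10] let the server optimize using polynomial approximations of the gradient. These protocols decode nonlinearly and fall outside Definition 1. For the hinge loss, the sample bound of [10] is exponential in a power of the inverse accuracy. Dagan and Feldman [11] prove exponential lower bounds for convex linear models in the non-interactive local model.

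**Borrowed Techniques.** Averaging over rotations in Lemma 5 is the classical Hunt–Stein idea. The bound $\zeta/(2\Lambda)$ uses the standard ball inequality for strongly monotone operators.

## V. Our Contribution 1: Optimal Utility Guarantees for SVMs

The proof in [1] needs all dual coefficients to equal $1$. We instead track their mean deficit $q=\mathbb E_D(1-\beta)$. A large deficit allows $\Lambda f^*$ to lie far from $\mathbb E_Dz$, but by (2) it also forces $f^*$ to be short. The next lemma balances the two effects.

**Lemma 4 (Deficit bound).** Let $f,a$ be vectors and let $q\ge0$ satisfy
$$\|a\|\le q,\qquad\langle a,f\rangle\ge q,\qquad\Lambda\|f\|^2\le1-q .$$
Put $m=\Lambda f+a$. If $\Lambda\ge1$, then $f=m/\Lambda$. If $\Lambda<1$ and $0\le\lambda\le R$, then $\|\lambda m-f\|\le R-\lambda/R$.

For the lower bound, we give each user copies of one unit vector. A user cannot tell how well this vector aligns with those of the others. The expected output is therefore linear in the alignment $s$, while the central model $r(s)$ is not.

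**Lemma 5 (Linearization).** Consider a convex margin loss or SoftmaxReg in an admissible configuration. For every scheme there is a $\lambda\in\mathbb R$ such that, for all $s\in[0,1]$,
$$\sup_{\text{data}}\mathbb E\|\hat f-f^*\|^2\ge(\lambda s-r(s))^2+\operatorname{tr}C .$$
For margin losses, moreover, $\operatorname{tr}C\ge\nu\lambda^2$, and the worst-case expected objective gap is at least $j_s(\lambda s)-j_s(r(s))$.

These two lemmas yield Theorem 2. Lemma 5 also gives the lower bound for the objective gap.

**Theorem 6 (Objective gap).** Let $\Lambda<1$, $\sigma=0$, and $g(x)=1-\sqrt{x(2-x)}$.

(a) MeanAvg$_1$ satisfies $\mathcal J(\hat f)-\mathcal J(f^*)\le g(\Lambda)$ on every partition.

(b) In an admissible configuration, every scheme has worst-case expected gap at least $g(\Lambda)/4$. As $\Lambda\to0$ or $\Lambda\to1$, this gap is at least $(1-o(1))g(\Lambda)$.

(c) The gap of BlindAvg is at most $4(R-1)$. Already for two users, it can be at least $(R-1)/32$.

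Local training helps when users resemble one another. Define the *heterogeneity* of a partition as
$$\min_\beta\ \sum_ip_i\big\|\mathbb E_i[\beta z]-\mathbb E_D[\beta z]\big\|,$$
where $\beta$ ranges over the central dual coefficients in (1). Let $W(\Lambda,\zeta)$ be the supremum of $\|\bar f-f^*\|$ over all configurations and all partitions of heterogeneity at most $\zeta$.

**Theorem 7 (Error of BlindAvg).** For $\Lambda<1$,
$$\min\Big\{\frac\zeta{2\Lambda},\,R-\frac1R\Big\}\le W(\Lambda,\zeta)\le\min\Big\{\frac\zeta{2\Lambda},\,2(R-1),\,\frac{2R}{\sqrt3}\Big\},$$
and $W(\Lambda,\infty)/R\to2/\sqrt3$ as $\Lambda\to0$. For equal local data sizes and heterogeneity at most $\zeta$, every scheme has worst-case expected distance at least half that of BlindAvg in the same configuration.

Each of the three upper bounds is thus sharp in some regime. On unrestricted partitions, the error of BlindAvg is asymptotically twice the optimum as $\Lambda\to1$. For small $\Lambda$, its worst case exceeds that of the zero model, which is $R$.

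## VI. Our Contribution 2: Convergence Beyond the Hinge Loss

Exact convergence comes from a linear piece of the loss.

**Lemma 8 (Exactness).** Let $\ell$ be a convex margin loss, differentiable at $0$, with $\gamma=-\ell'(0)>0$. If $\ell$ is affine on $[-\gamma/\Lambda,\gamma/\Lambda]$, then $\bar f=f^*$ on every partition. If some scheme has zero error on all data in an admissible configuration, then $\ell$ is affine on $[0,\gamma/\Lambda]$.

The private SVM of [1] uses the Huber loss with parameter $h\in(0,1)$. By Lemma 8, averaging its exact minimizers always gives the central model if and only if $\Lambda\ge1/(1-h)$.

The softmax loss has no such linear piece. It does have an approximate margin, because a class needs a score of about $\ln K$ to receive substantial probability. In the proof of Theorem 3(b), these substantial probabilities play the role of the deficit, and an entropy bound replaces (2). Lemma 4 then applies after rescaling.

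## VII. Setup of MeanAvg

We adopt the passive threat model of [1], with secure summation [12] and at least $tw$ honest users. User $i$ submits $p_iT_i+\mathcal N(0,C/w)$, a message of the same length as in BlindAvg.

The noiseless sum has sensitivity at most $2\lambda/N$, and the honest users contribute noise with covariance at least $tC$. By the Gaussian mechanism [13, Theorem A.1], the sum is $(\varepsilon,\delta)$-DP for $\varepsilon\in(0,1)$ whenever $\sigma\sqrt t>\sqrt{2\ln(1.25/\delta)}/\varepsilon$. A cryptographic summation gives the computational version of this guarantee, as in [1].

For $\Lambda<1$, the optimal SVM scheme adds total noise variance at most $\nu/\Lambda$. BlindAvg calibrated to the usual sensitivity bound $2/(\Lambda N)$ adds $\nu/\Lambda^2$. Both the worst-case bias and the noise are therefore smaller.

## VIII. Limitations & Discussion

**Scope.** The lower bounds concern schemes that release the average, with inputs ranging over the whole ball. They do not cover nonlinear decoding at the server. The noise term in Theorem 2 is optimal among Gaussian output perturbations, and we make no claim about other DP mechanisms.

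**Worst-case Data.** We measure closeness to the central model, not classification accuracy. On homogeneous data, BlindAvg can be much better than MeanAvg, as Theorem 7 shows.

**Remaining Gaps.** Theorem 2 is exact. Theorems 6 and 7 leave constant factors in intermediate regimes. Theorem 3 is sharp only as $K\to\infty$ or $\Lambda\to\infty$, and the error term in part (b) decays slowly.

## Appendix: Proofs

### A. Support Vector Machines

#### 1) Proof of Lemma 4 (Deficit Bound)

If $q>0$, then $q\le\langle a,f\rangle\le q\|f\|$. Hence $\|f\|\ge1$ and $q\le1-\Lambda$. For $\Lambda\ge1$, this forces $q=0$ and $a=0$.

Let $\Lambda<1$, so that $q\in[0,1-\Lambda]$. Put $k=1-\lambda\Lambda\ge0$. Since $\lambda m-f=\lambda a-kf$,
$$\|\lambda m-f\|^2\le\lambda^2q^2-2\lambda kq+k^2\,\frac{1-q}\Lambda .$$
The right side is convex in $q$, so it is largest at an endpoint. At $q=0$ it equals $k^2R^2=(R-\lambda/R)^2$. At $q=1-\Lambda$ it equals $(\lambda q-k)^2=(\lambda-1)^2$.

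Finally, $|\lambda-1|\le R-\lambda/R$ holds at $\lambda=0$ and at $\lambda=R$. By convexity it holds in between. ∎

#### 2) Proof of Lemma 5 (Linearization)

We treat both settings together by viewing a binary model as a row vector and setting $b=1$.

*The datasets.* Since $\max_ip_i\le1/2$, the $p_i$ are the side lengths of a closed, possibly degenerate, planar polygon. As $d\ge3$, there are therefore unit vectors $u_i\perp e$ with $\sum_ip_iu_i=0$. Put
$$x_i=se+\sqrt{1-s^2}\,u_i .$$
For an orthogonal matrix $U$, give user $i$ exactly $n_i$ copies of $(Ux_i,1)$.

The mean input is $sUe$. By Jensen's inequality, the pooled objective is everywhere at least the objective of the single record $(sUe,1)$. The two agree on multiples of $b(Ue)^\top$. They thus have the same minimum and the same minimizer $f^*=r(s)\,b(Ue)^\top$.

*The bias.* For a unit vector $x$, let $\varphi_i(x)\in\mathbb R^d$ be the expectation of $p_iT_i^\top b$ when user $i$ holds copies of $(x,1)$. With $x$ uniform on the sphere, define
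$$\lambda=\sum_i\mathbb E_x\langle x,\varphi_i(x)\rangle .$$
Draw $U$ from the Haar measure on the orthogonal group. Then $Ux_i$ is uniform and $\mathbb E[Ue\mid Ux_i]=s\,Ux_i$. The noiseless output $\hat f_0$ therefore satisfies
$$\mathbb E\langle\hat f_0,b(Ue)^\top\rangle=\sum_i\mathbb E\langle Ue,\varphi_i(Ux_i)\rangle=\lambda s .$$
Projecting onto $b(Ue)^\top$ and applying Jensen's inequality gives
$$\mathbb E\|\hat f-f^*\|^2=\mathbb E\|\hat f_0-f^*\|^2+\operatorname{tr}C\ge(\lambda s-r(s))^2+\operatorname{tr}C .$$
For a margin loss, we likewise get $\mathbb E\mathcal J(\hat f)\ge\mathbb E\,j_s(\langle\hat f,Ue\rangle)\ge j_s(\lambda s)$. A supremum over datasets is at least the average over $U$.

*The noise.* Consider a margin loss. Passing from $N$ copies of $x$ to $N$ copies of $-x$ takes $N$ replacements. By Definition 1,
$$2\sigma|\lambda|=\sigma\Big|\mathbb E_x\Big\langle x,\sum_i\big(\varphi_i(x)-\varphi_i(-x)\big)\Big\rangle\Big|\le N\,\mathbb E_x\sqrt{x^\top Cx}\le N\sqrt{\frac{\operatorname{tr}C}d}.$$
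Squaring gives $\operatorname{tr}C\ge\nu\lambda^2$. ∎

#### 3) Proof of Theorem 2 (Exact Tradeoff)

*Upper bound.* On every partition, MeanAvg$_\lambda$ releases $\lambda m$, where $m=\mathbb E_Dz$, plus noise of total variance $\nu\lambda^2$. Take $\beta$ from (1) and set
$$q=\mathbb E_D(1-\beta),\qquad a=\mathbb E_D[(1-\beta)z].$$
Then $m=\Lambda f^*+a$ and $\|a\|\le q$. Since $\beta<1$ implies $\langle f^*,z\rangle\ge1$, we have $\langle a,f^*\rangle\ge q$. By (2), $\Lambda\|f^*\|^2\le1-q$. Lemma 4 now bounds the mean squared error by
$$
Q(\lambda)=\begin{cases}(R-\lambda/R)^2+\nu\lambda^2&\text{if }\Lambda<1\text{ and }0\le\lambda\le R,\\ (\lambda-1/\Lambda)^2+\nu\lambda^2&\text{if }\Lambda\ge1.\end{cases}
$$

*Lower bound.* Given any scheme, take $\lambda$ from Lemma 5. If $\Lambda\ge1$, the choice $s=1$ gives error at least $Q(\lambda)$. If $\Lambda<1$, then $r(1/R)=R$ and $r(1)=1$, and there are three cases.

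- For $0\le\lambda\le R$, the choice $s=1/R$ gives at least $Q(\lambda)$.
- For $\lambda<0$, the same choice gives at least $Q(0)$.
- For $\lambda>R$, the choice $s=1$ gives at least $(\lambda-1)^2+\nu\lambda^2\ge Q(R)$.

The minimax value is thus $\min Q$. The minimizer is $\min\{R,1/(\Lambda+\nu)\}$ for $\Lambda<1$ and $1/(\Lambda(1+\nu))$ for $\Lambda\ge1$. Substitution gives the stated values. ∎

We record a consequence that holds for any loss. If $\|\lambda m-f^*\|\le B$ on every dataset, then, writing $m_i$ for the local means,
$$\|\bar f-f^*\|\le\sum_ip_i\|f_i-\lambda m_i\|+\|\lambda m-f^*\|\le2B.\tag{4}$$

#### 4) Proof of Theorem 6 (Objective Gap)

The function $g$ decreases on $[0,1]$, and
$$g(x)=\frac{(1-x)^2}{1+\sqrt{x(2-x)}}\in\Big[\tfrac12(1-x)^2,\ (1-x)^2\Big].\tag{5}$$

(a) Let $\mu=\|m\|\le1$. All margins of $m$ are at most $1$, so $\mathcal J(m)=1-\mu^2(1-\Lambda/2)$. By Jensen's inequality, $\mathcal J(f^*)\ge\min j_\mu$.

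If $\mu^2\le\Lambda$, then $\min j_\mu=1-\mu^2/(2\Lambda)$. The gap is then at most $\mu^2(1-\Lambda)^2/(2\Lambda)\le g(\Lambda)$. Otherwise $\min j_\mu=\Lambda/(2\mu^2)$, and the AM–GM inequality bounds the gap by
$$1-\mu^2(1-\Lambda/2)-\frac\Lambda{2\mu^2}\le g(\Lambda).$$

(b) Take $\lambda$ from Lemma 5 and fix $x\in[\Lambda,1]$. If $\lambda\ge x/\Lambda$, the choice $s=1$ gives gap at least $\Lambda(\lambda^2-1)/2\ge(x^2-\Lambda^2)/(2\Lambda)$.

If $\lambda\le x/\Lambda$, choose $s^2=\Lambda/\sqrt{x(2-x)}\in[\Lambda,1]$. Then $\lambda s\le xs/\Lambda\le1/s=r(s)$. By convexity, the gap is at least
$$j_s(xs/\Lambda)-j_s(1/s)=1-\frac{s^2x(2-x)}{2\Lambda}-\frac\Lambda{2s^2}=g(x).$$
Every scheme therefore has gap at least $\min\{g(x),(x^2-\Lambda^2)/(2\Lambda)\}$.

For $x=\sqrt\Lambda$, the second term is $(1-\Lambda)/2\ge g(\Lambda)/2$. For the first term, (5) gives
$$\frac{g(x^2)}{g(x)}=(1+x)^2\,\frac{1+\sqrt{x(2-x)}}{1+x\sqrt{2-x^2}}\le2(1+x)\le4 .$$

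For the limits, take $x=\sqrt{\Lambda^2+2\Lambda g(\Lambda)}$, so that the second term equals $g(\Lambda)$. We have $\Lambda\le x\le\Lambda+(1-\Lambda)^2\le1$, and $x\to0$ as $\Lambda\to0$. By (5), $g(x)/g(\Lambda)\to1$ in both limits.

(c) By (2), both $\bar f$ and $f^*$ lie in the ball of radius $R$. On this ball $\mathcal J$ has Lipschitz constant at most $1+\Lambda R\le2$. The upper bound follows from (4) with $B=R-1$.

For the lower bound, use two users of equal size on a line. The first holds copies of $z=1/R$ and has model $R$.

If $R\le2$, the second holds copies of $z=1$. Then $\bar f=(R+1)/2$ and
$$\mathcal J(\bar f)-\mathcal J(1)=\frac{(R-1)(3-R)}{8R^2}\ge\frac{R-1}{32}.$$
If $R>2$, the second holds copies of $z=-1$. Then $\bar f=(R-1)/2$ and $\mathcal J(\bar f)-\mathcal J(0)\ge(R-1)^2/(4R)\ge(R-1)/8$. ∎

#### 5) Proof of Theorem 7 (Error of BlindAvg)

*Upper bounds.* Put $v_i=\mathbb E_i[\beta z]-\Lambda f^*$. Then $\sum_ip_iv_i=0$, and $-v_i$ is a subgradient of the $i$-th local objective at $f^*$. Strong convexity gives $\langle v_i,f_i-f^*\rangle\ge\Lambda\|f_i-f^*\|^2$, or equivalently
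$$\Big\|f_i-f^*-\frac{v_i}{2\Lambda}\Big\|\le\frac{\|v_i\|}{2\Lambda}.$$
Averaging proves the bound $\zeta/(2\Lambda)$. The bound $2(R-1)$ is (4).

For the third bound, let $\alpha$ collect the local dual coefficients, as in [1]. Then $\Lambda\bar f=\mathbb E_D[\alpha z]$. By (2) and convexity, $\Lambda\|\bar f\|^2\le\mathbb E_D\alpha$. Checking the cases $\langle f^*,z\rangle<1$, $=1$, and $>1$ in (1) shows that $(\beta-\alpha)\langle f^*,z\rangle\le1-\alpha$. Hence $\Lambda\langle f^*-\bar f,f^*\rangle\le1-\mathbb E_D\alpha$. Adding the two inequalities gives
$$\tfrac34\|\bar f-f^*\|^2+\tfrac14\|\bar f+f^*\|^2=\|\bar f\|^2+\|f^*\|^2-\langle\bar f,f^*\rangle\le R^2 .$$

*Lower bound.* On a line, put mass $\theta$ at $-1$ and mass $1-\theta$ at $1/R$. By (1), the SVM is $\max\{-1,R-\theta R(1+R)\}$.

Let $\theta_0=1/R$ and $u\in[0,1]$. Give a fraction $\theta_0$ of the users the parameter $\theta_0+u(1-\theta_0)$, and give the others $(1-u)\theta_0$. The pooled parameter is $\theta_0$, so $f^*=-1$ and $\beta\equiv1$. Direct computation gives
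$$\bar f-f^*=u(R-1/R),\qquad\sum_ip_i|v_i|=2\Lambda u(R-1/R).$$
Both quantities are continuous in the proportions when identical records share a dual coefficient. Rational approximation, with $u$ slightly reduced if necessary, proves the lower bound for finite datasets.

*The limit.* Rescale so that $\Lambda=1$ and inputs have norm at most $R$. This divides all models by $R$. Fix $\xi,\eta>0$ with $\xi^2+\eta^2=1/3$. Each of two users, indexed by $\pm$, holds one copy of $3(\xi,\pm\eta)$ and two copies of $(-\sqrt3,\pm2/\eta)$. These inputs are allowed for all large $R$.

By (1), the local models are $(\xi,\pm\eta)$, with coefficient $1$ on the first record and $0$ on the others. The central model is $(-1/\sqrt3,0)$, with coefficient $1$ on each user's first record and $(1+\sqrt3\xi)/2$ on the others. The distance is $\xi+1/\sqrt3$, which tends to $2/\sqrt3$ as $\eta\to0$.

*Other schemes.* Suppose a scheme has expected distance at most $B$ on the class, and put $\bar T=\frac1w\sum_i\mathbb E_\omega T_i$. Giving all users the same dataset $D^{(i)}$ produces heterogeneity $0$, so $\|\bar T(D^{(i)})-f_i\|\le B$. Averaging over the cyclic reassignments of a given partition shows that $\|\frac1w\sum_i\bar T(D^{(i)})-f^*\|\le B$. Hence $\|\bar f-f^*\|\le2B$. ∎

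### B. Other Losses

#### 1) Proof of Lemma 8 (Exactness)

Under the first hypothesis, $-\gamma$ is a subgradient of $\ell$ at every margin of the model $\gamma m/\Lambda$. This model is therefore optimal, and it is linear in the data.

Conversely, zero error and Lemma 5 force $r(s)=\lambda s$ for all $s$. Here $\lambda>0$ because $\gamma>0$. Optimality of $r(s)$ means that $-\Lambda\lambda\in\partial\ell(\lambda s^2)$ for every $s\in(0,1]$. Thus $\ell$ is affine on $[0,\lambda]$ with slope $-\Lambda\lambda=-\gamma$. ∎

#### 2) Proof of Theorem 3 (SoftmaxReg)

Write $F=F^*$ and $m=\mathbb E_D[(e_y-\mathbf1/K)x^\top]$. For each record, let $v=Fx$ and $\pi=\operatorname{softmax}(v)$. Optimality gives
$$\Lambda F=\mathbb E_D[(e_y-\pi)x^\top]=m-\mathbb E_D[(\pi-\mathbf1/K)x^\top].\tag{6}$$
In particular, $\mathbf1^\top v=0$, so $Z:=\sum_ke^{v_k}\ge K$. The gradient of the objective at $0$ is $-m$, so strong convexity gives $\|v\|\le\|F\|\le1/\Lambda$.

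Each upper bound below is a bound on $\|\lambda m-F\|$ for all datasets, so the claim about BlindAvg follows from (4). For the lower bounds, apply Lemma 5 at $s$ and at $1$. Since $r(s)-sr(1)=(r(s)-\lambda s)+s(\lambda-r(1))$, we obtain
$$E_K(\Lambda)\ge\frac{r(s)-s\,r(1)}{1+s}.\tag{7}$$

**(a)** The vector $\pi-\mathbf1/K$ is the orthogonal projection of $(e^{v_k}-1)_k/Z$ onto $\mathbf1^\perp$. Since $|v_k|\le1/\Lambda$, we have $|e^{v_k}-1|\le\Lambda|v_k|(e^{1/\Lambda}-1)$. Hence $\|\pi-\mathbf1/K\|\le(e^{1/\Lambda}-1)/K$, and (6) proves the upper bound with $\lambda=1/\Lambda$.

By (3), $r(s)/s$ is strictly decreasing in $s$. The right side of (7) is therefore positive for $0<s<1$.

**(b)** Put $\eta=2\ln L/L\in(0,1)$ and $\tau=(1-\eta)L$. Since $K\ge16$, we have $\ln L\ge1$.

*Upper bound.* Obtain $\pi'$ from $\pi$ by setting all entries below $L^{-2}$ to zero. Let
$$a=\mathbb E_D[\pi'x^\top],\qquad q=\mathbb E_D\|\pi'\|_1 .$$
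We have $\|\pi-\pi'\|\le1/L$ and $\|\mathbf1/K\|=K^{-1/2}\le1/L$. By (6),
$$\|m-\Lambda F-a\|\le2/L.\tag{8}$$
Clearly $\|a\|\le q$. Each retained entry has $v_k=\ln\pi_k+\ln Z\ge\tau$, so $\langle a,F\rangle\ge\tau q$.

Next we bound the entropy $H(\pi)$. The retained entries contribute at most $2\|\pi'\|_1\ln L$. The other entries have total mass $\mu=1-\|\pi'\|_1$ and contribute at most $\mu\ln(K/\mu)\le\mu L+1$. Using (6) and $v_y\le\ln Z$,
$$\Lambda\|F\|^2=\mathbb E_D[v_y-\langle\pi,v\rangle]\le\mathbb E_DH(\pi)\le L+1-\tau q .$$
The hypotheses of Lemma 4 therefore hold for
$$f_0=\frac F\tau,\qquad a_0=\frac{\tau a}{L+1},\qquad q_0=\frac{\tau q}{L+1},\qquad\Lambda_0=\frac{\Lambda\tau^2}{L+1}.$$
Apply the lemma with $\lambda_0=\min\{\Lambda_0^{-1/2},\Lambda_0^{-1}\}$ and multiply by $\tau$. Put $\rho'=\sqrt{(L+1)/\Lambda}$ and $\lambda=\lambda_0\tau^2/(L+1)$. This $\lambda$ is independent of the data and at most $\rho'$, and we obtain
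$$\|\lambda(\Lambda F+a)-F\|\le(\rho'-\tau)_+ .$$
Now use (8), the bound $\rho'\le\rho(1+\frac1{2L})$, and the identity $\rho-\tau=\eta\rho+(1-\eta)(\rho-L)$:
$$\|\lambda m-F\|\le(\rho-L)_++\rho\Big(\eta+\frac1{2L}+\frac2L+\frac1{L^2}\Big)\le(\rho-L)_++\frac{2\ln L+3}L\,\rho .$$

*Lower bound.* We may assume $\rho>L$. Put $s=L/\rho=\sqrt{\Lambda L}<1$.

If $r(1)\ge L$, then (3) gives $\Lambda L\le Ke^{-r(1)}$. In either case, $r(1)\le L+2\ln(1/s)$, and thus $s\,r(1)\le sL+1$.

Let $r_0=(1-\eta)\rho$. Since $1/\kappa\le1+1/K$, we have $r_0s/\kappa\le L-2\ln L+L/K\le L-\ln L$. At $r=r_0$, the right side of (3) is therefore at least
$$s\Big(1-\frac K{(K-1)L}\Big)\ge s(1-\eta)=\Lambda r_0 .$$
That side decreases in $r$, so $r(s)\ge r_0$. By (7) and $sL=s^2\rho$,
$$E_K(\Lambda)\ge\frac{\rho(1-s^2)-\eta\rho-1}{1+s}\ge\rho-L-\Big(\eta+\frac1L\Big)\rho .$$

**(c)** For $v\perp\mathbf1$ with $\|v\|\le1$, we have $\pi=\mathbf1/K+v/K+O(\|v\|^2)$. Put $\Sigma=\mathbb E_D[xx^\top]$. Then (6) gives, uniformly over datasets,
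$$F=\frac m\Lambda-\frac{m\Sigma}{K\Lambda^2}+O(\Lambda^{-3}).\tag{9}$$
Choose $\lambda=1/\Lambda-3/(4K\Lambda^2)$, so that
$$\lambda m-F=\frac{m(\Sigma-\frac34I)}{K\Lambda^2}+O(\Lambda^{-3}).$$

Let $u_j$ be orthonormal eigenvectors of $\Sigma$ for its nonzero eigenvalues $\theta_j\in(0,1]$. The matrix $m$ vanishes on $\ker\Sigma$. The functions $\xi_j=\langle x,u_j\rangle/\sqrt{\theta_j}$ are orthonormal under $\mathbb E_D$. Since $\theta(\theta-\frac34)^2\le\frac1{16}$ on $[0,1]$, Bessel's inequality gives
$$\big\|m(\Sigma-\tfrac34I)\big\|^2=\sum_j\theta_j(\theta_j-\tfrac34)^2\,\big\|\mathbb E_D[(e_y-\mathbf1/K)\xi_j]\big\|^2\le\frac{\kappa^2}{16}.$$
This proves the upper bound.

For a single record, (9) reads $r(s)=\kappa s/\Lambda-\kappa s^3/(K\Lambda^2)+O(\Lambda^{-3})$. Taking $s=1/2$ in (7) gives the matching lower bound $\kappa/(4K\Lambda^2)+O(\Lambda^{-3})$. ∎
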